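# Boosting with Multiple Sources without a Domain Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, Mohri, Storcheus and Suresh (2021) motivate their domain-weighted Q-ensembles by an example on which ordinary ensembles fail. We determine how far that separation can be strengthened when ordinary ensembles may use deep trees. We consider $p$ sources with a common labeling function, and binary base classifiers that have edge $\gamma$ both for the label within each source and for membership in the support of each source. A Q-ensemble with a logistic domain classifier is then perfect. We prove that, for any fixed target error in $(0,1/2)$, the worst-case depth needed by an ordinary tree ensemble is $\min\{p,\gamma^{-1/3}\}$, up to factors polylogarithmic in $p/\gamma$. The same holds for the logarithm of its number of leaves. The lower bound uses explicit sources and decision stumps, and rests on a new interpolation lemma for the signs of a polynomial on Hamming slices. It also shows that the exponent $1/3$ in the probabilistic polynomial threshold functions of Alman, Chan and Williams (2016) is optimal.

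## 1 Motivation

Boosting turns rules of thumb for one distribution into an accurate vote. With several source distributions, a rule that helps on one source may hurt on another. Cortes et al. (2021) therefore multiply each base classifier by the output $\mathsf Q(k|x)$ of a domain classifier. In their experiments, the base classifiers are decision stumps and $\mathsf Q$ is a multinomial logistic model. A practitioner might instead pool the data and boost deeper trees, hoping that the upper levels of the trees will identify the source. How deep must the trees be to replace $\mathsf Q$?

Propositions 1 and 2 of Cortes et al. (2021), which adapt an example of Mansour et al. (2008), give two sources on which every convex combination has error at least $1/2$ while a Q-ensemble is perfect. There, the base classifiers are constant, so $\mathsf Q$ supplies information that they lack. A single stump that tells the sources apart removes the obstacle. We study the case where $\mathsf Q$ has no such advantage, because it is built from the same base classifiers as the trees. Appendix A discusses related work in more detail.

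First, does the separation survive? In Section 3, we construct $p$ sources on $O(p^3)$ binary features. The label is constant on each source, and a vote of stumps recognizes each source with margin $\Omega(p^{-3})$. Nevertheless, every tree ensemble with error at most $0.49$ on the uniform mixture has depth $\Omega(p)$ and $2^{\Omega(p)}$ leaves. This holds for arbitrary real weights, so it applies to AdaBoost, gradient boosting and random forests trained on the binary labels, with any amount of data.

Second, can the separation be made larger? In Section 4, we show that under our assumptions depth $\min\{p,\gamma^{-1/3}\}$ always suffices, up to logarithmic factors. This upper bound applies known polynomial constructions. Our main contribution is the lower bound.

Finally, Section 5 gives two consequences. A Q-ensemble whose domain classifier is a normalized forest faces the same depth barrier. Also, an OR of $M$ majorities on $N$ bits each has probabilistic threshold degree $\Omega(\min\{M,N^{1/3}\})$. This matches the exponent in the upper bound of Alman et al. (2016). The best exponent that we could extract from earlier lower bounds is $1/4$.

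## 2 Learning scenario

Let $\mathcal X$ be a finite input space. The sources $\mathcal D_1,\dots,\mathcal D_p$, $p\ge2$, are distributions over $\mathcal X$ with a common labeling function $y\colon\mathcal X\to\{-1,+1\}$. Let $X_k$ be the support of $\mathcal D_k$ and let $X=\bigcup_kX_k$. The supports may overlap. For $f\colon\mathcal X\to\mathbb R$, write
$$\mathcal L(\mathcal D,f)=\Pr_{x\sim\mathcal D}[y(x)f(x)\le0].$$
The *agnostic loss* of $f$ is its largest loss on a mixture of the sources, which equals $\max_k\mathcal L(\mathcal D_k,f)$.

Let $\mathcal H$ be a set of $\{-1,+1\}$-valued base classifiers that contains the constants and is closed under negation. We say that $\mathcal H$ has *edge* $\gamma\in(0,1]$ for $\sigma\colon A\to\{-1,+1\}$ if, for every distribution over $A$, some $h\in\mathcal H$ satisfies $\mathbb E[\sigma h]\ge\gamma$. In the normalization of Cortes et al. (2021), this is edge $\gamma/2$. We call the sources and $\mathcal H$ a *$(p,\gamma)$-problem* if, for every $k\in[p]$:

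- **(A1)** $\mathcal H$ has edge $\gamma$ for $y$ on $X_k$.
- **(A2)** $\mathcal H$ has edge $\gamma$ for the function equal to $+1$ on $X_k$ and to $-1$ on $X\setminus X_k$.

Condition (A1) is the weak-learning assumption of Cortes et al. (2021), imposed for all possible samples. Condition (A2) asks the same of source membership. By the minimax theorem, the two conditions are equivalent to the existence of $f_k,g_k\in\operatorname{conv}(\mathcal H)$ with
$$yf_k\ge\gamma\ \text{ on }X_k,\qquad g_k\ge\gamma\ \text{ on }X_k,\qquad g_k\le-\gamma\ \text{ on }X\setminus X_k.\tag{1}$$

Q-ensembles solve all such problems, using a multinomial logistic model over $\mathcal H$.

**Proposition 1.** *For a $(p,\gamma)$-problem, let $\widehat{\mathsf Q}(k|x)\propto\exp(\beta g_k(x))$ with $\beta=\frac1{2\gamma}\log\frac p\gamma$. Then the Q-ensemble $\frac1p\sum_k\widehat{\mathsf Q}(k|\cdot)f_k$ has agnostic loss zero.*

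The proof is in Appendix B.

A *forest* is a finite sum of binary decision trees with tests from $\mathcal H$ and real values at the leaves. Its *depth* is the largest depth of its trees, and its *size* is its total number of leaves. The indicator of a leaf is a product of bits $(1+h)/2$, and a product of $d$ such bits is a tree with at most $d+1$ leaves. Forests of depth at most $d$ are therefore exactly the polynomials of degree at most $d$ in the base classifiers.

Let $\mathsf{depth}(p,\gamma,\epsilon)$ be the least $d$ such that every $(p,\gamma)$-problem admits a forest of depth at most $d$ with agnostic loss at most $\epsilon$. Define $\mathsf{size}(p,\gamma,\epsilon)$ likewise, with no restriction on depth. Our main result is the following.

**Theorem 1.** *Fix $\epsilon\in(0,\frac12)$. Let $\kappa=\min\{p,\gamma^{-1/3}\}$ and $\Gamma=\log\frac p{\gamma\epsilon}$. There are an absolute constant $C$ and constants $c_\epsilon,\kappa_\epsilon>0$ such that, whenever $\kappa\ge\kappa_\epsilon$,*
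$$c_\epsilon\kappa\le\mathsf{depth}(p,\gamma,\epsilon)\le C\kappa\Gamma^2,\qquad c_\epsilon\kappa\le\log\mathsf{size}(p,\gamma,\epsilon)\le C\kappa\Gamma^3.$$

Appendix F derives it from Theorems 2 and 3 below.

## 3 Construction

The *excess* $\operatorname{ex}(z)$ of a bit string $z$ is its number of ones minus half its length.

**Description.** Let $p$ and $n$ be even, with $n\ge2p$. The inputs are pairs $(u,w)\in\{0,1\}^n\times\{0,1\}^{pn}$, and $\mathcal H$ consists of the constants and the decision stumps. Source $k$ is uniform on
$$X_k=\{(u,w)\colon\operatorname{ex}(u)=k,\ \operatorname{ex}(w)=k^2\},\qquad\text{with label }(-1)^k.\tag{2}$$
The sources lie along a parabola with alternating labels, so each can be cut off from the others by a line.

**Proposition 2.** *The sources (2) form a $(p,\frac1{4pn})$-problem.*

The proof is also in Appendix B. With the true conditional probabilities, the Q-ensemble $\sum_k\alpha_k\mathsf Q(k|\cdot)(-1)^k$ is perfect for any positive weights $\alpha_k$. In contrast, forests obey the following bounds.

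**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for the uniform mixture $\mathcal U$ of the sources (2).*

*1. Every forest $f$ of depth at most $d$ satisfies*
$$\mathcal L(\mathcal U,f)\ge\frac12-\frac{4d}p-\frac{C_0p^2}n.$$

*2. Every forest $f$ of size at most $S$ satisfies, for every integer $d\ge0$,*
$$\mathcal L(\mathcal U,f)\ge\frac12-\frac{4d}p-\frac{C_0p^2}n-S\Big(\frac23\Big)^d.$$

The proof is in Appendix D. Taking $n$ to be a large constant multiple of $p^2$ gives the example announced in Section 1.

## 4 Theoretical analysis

The mean of a depth-$d$ forest on source $k$ is a polynomial of degree at most $2d$ in $k$, so it changes sign at most $2d$ times. This is the argument of Minsky and Papert (1969). It shows only that some input is misclassified, since a few inputs with huge scores can determine the mean. To bound the error rate, we interpolate the *probability* that the forest is positive.

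The *variation* of a function $\phi$ on an interval is the supremum of $\sum_j|\phi(t_j)-\phi(t_{j-1})|$ over finite increasing sequences in that interval.

**Lemma 1.** *Let $P$ be a real polynomial of degree at most $d$ on a product of blocks $\prod_i\{0,1\}^{n_i}$, with all $n_i$ even. Let $0\le L_i\le n_i/2$ be integers and let $K=\prod_i[-L_i,L_i]$. For an integer point $s\in K$, let $\Omega_s$ be the set of inputs whose $i$th block has excess $s_i$ for every $i$. There is a Borel function $\pi\colon K\to[0,1]$ with the following properties.*

*(i) For every integer point $s\in K$ and $x$ uniform on $\Omega_s$,*
$$\big|\pi(s)-\Pr[P(x)>0]\big|\le\sum_i\frac{2L_i^2}{n_i}.$$

*(ii) If $c$ maps an interval into $K$ and its coordinates are polynomials of degree at most $e$, then $\pi\circ c$ has variation at most $ed$.*

The proof is in Appendix C. The value $\pi(s)$ is the fraction of positive eigenvalues of a symmetric matrix whose entries are polynomials in $s$. Along a curve, this fraction can change only at zeros of the determinant, and we count those zeros.

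**From the lemma to the lower bound.** Applying Lemma 1 directly to $(u,w)$ would require $w$ to have about $p^4$ bits, because its excess ranges up to $p^2$. That would give only the exponent $1/4$. We instead encode the excess of $w$ by redundant binary digits, each with a range of roughly $p$ and its own block. This needs only $O(p^3)$ bits. The digits of $k^2$ are not low-degree polynomials in $k$, but they are roundings of quadratic ones. Property (ii) along lines shows that rounding has little effect on average. Property (ii) along parabolas then limits the alternation of the labels.

**Upper bound.** No $(p,\gamma)$-problem is substantially harder than (2).

**Theorem 3.** *Let $\epsilon\in(0,\frac12)$ and $\Gamma=\log\frac p{\gamma\epsilon}$. Every $(p,\gamma)$-problem admits a forest with agnostic loss at most $\epsilon$, depth at most $d=O(\min\{\gamma^{-1/3}\Gamma,\ p\Gamma^2\})$, and size $\exp(O(d\Gamma))$.*

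The proof, in Appendix E, replaces the exponential in Proposition 1 by a probabilistic polynomial or by a rational function.

## 5 Extensions

**Forests as domain classifiers.** Suppose that $\widehat{\mathsf Q}(k|x)=G_k(x)/\sum_lG_l(x)$, where the $G_k$ are non-negative forests of depth at most $d_1$ with a positive sum. The class probabilities of a random forest have this form. Suppose also that the base predictors are trees of depth at most $d_2$. Every resulting Q-ensemble has the sign of a polynomial of degree at most $d_1+d_2$, so part 1 of Theorem 2 applies with $d=d_1+d_2$. The logistic link is thus an essential part of Proposition 1.

**Pairwise recognition.** In Theorem 3, condition (A2) cannot be weakened to an edge $\gamma$ for distinguishing each pair of sources. To see this, drop the block $w$ from (2), and let $\bar u$ be the average of the stumps $2u_j-1$. The votes $\frac12(\bar u-\frac{2k+1}n)$, $k<p$, separate all pairs with margin $\gamma=\frac1{2n}$. Lemma 1 with one block and $L_1=p$, together with inequality (8) below, gives loss at least $\frac12-\frac dp-\frac{2p^2}n$. With $n$ a large multiple of $p^2$, depth $\Omega(\gamma^{-1/2})$ is needed. This special case is essentially the parity bound of Aspnes et al. (1994).

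**Probabilistic threshold degree.** Let $F_{M,N}$ be the Boolean function on $M$ disjoint blocks of $N$ bits that equals $1$ when some block has more than $N/2$ ones. A *probabilistic polynomial threshold function (PTF) with error $\epsilon$* is a random real polynomial $P$ such that, for every input $x$,
$$\Pr\big[\mathbb I(P(x)>0)\ne F_{M,N}(x)\big]\le\epsilon.$$
Alman et al. (2016) achieve error $1/3$ with degree $O(N^{1/3}\log^{2/3}(NM))$, and use their construction in algorithms for nearest neighbors and MAX-SAT.

**Corollary 1.** *For fixed $\epsilon\in(0,\frac12)$, every probabilistic PTF for $F_{M,N}$ with error $\epsilon$ has degree $\Omega(\min\{M,N^{1/3}\})$.*

The proof is in Appendix F. For $N^{1/3}\le M\le N^{O(1)}$, their degree is therefore optimal within a factor $O(\log^{2/3}N)$.

## 6 Conclusion

The advantage of Q-ensembles persists even when the domain classifier is built from the base classifiers. Under (A1) and (A2), removing it costs depth $\min\{p,\gamma^{-1/3}\}$ in the worst case, up to logarithmic factors, and exponentially many leaves in that depth. These results concern representation: Theorem 3 asserts that a forest exists, and does not say that a particular booster finds it. The exact logarithmic factors remain open.

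## A Previous work: more detailed discussion

**Exact representation.** The parabola in (2) comes from the one-in-a-box theorem of Minsky and Papert (1969). Their argument shows that a polynomial with the correct sign on all inputs of $F_{M,N}$ has degree $\Omega(\min\{M,\sqrt N\})$. Sherstov (2013) proved lower bounds for intersections of just two halfspaces. These results concern zero error. The construction of Alman et al. (2016) shows that the bound $\sqrt N$ fails once a small error is allowed.

**Representation with errors.** Aspnes et al. (1994) showed that predicting the parity of $n$ uniform bits with constant advantage requires threshold degree $\Omega(\sqrt n)$. Parity is an intersection of halfspaces over quadratic features; see Patel and Vempala (2026, Appendix A), who follow Tiegel (2024). Those halfspaces have total weight $N=O(n^2)$, so the two facts together give the exponent $1/4$. We are not aware of a better earlier bound.

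OpenAI (2026) proved that degree-$d$ PTFs have average sensitivity $O(d\sqrt n)$. That result concerns the uniform distribution on the cube, in which our sources have vanishing measure. Srinivasan (2023) proved a robust statement about individual slices, for zero sets of polynomials in positive characteristic.

**Borrowed tools.** Lemma 2 below collects standard facts on harmonic polynomials (Filmus and Mossel, 2019). Their positivity at non-integer weights underlies Grigoriev's (2001) knapsack lower bound and its proof by Blekherman's decomposition (Lee et al., 2016). We include a proof for completeness. To our knowledge, the eigenvalue count in Lemma 1 and its combination with digit rounding are new.

Theorem 3 uses the sampling argument of Schapire et al. (1997), the polynomials of Alman et al. (2016), and the rational functions of Newman (1964) and Beigel et al. (1995). Klivans and Servedio (2008) used rational and Chebyshev approximations in a similar way for intersections of halfspaces with a margin.

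## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $x\in X$. In the sum $\sum_k\exp(\beta g_k(x))\,y(x)f_k(x)$, each term with $x\in X_k$ is at least $\gamma\exp(\beta\gamma)=p\exp(-\beta\gamma)$, and there is at least one such term. Each of the at most $p-1$ other terms is at least $-\exp(-\beta\gamma)$. The sum is therefore positive. ∎

*Proof of Proposition 2.* Take $f_k=(-1)^k$. Let $\bar u$ and $\bar w$ be the averages of the stumps $2u_i-1$ and $2w_i-1$, and define
$$g_k=\frac14\Big(\frac{2k}p\,\bar u-\bar w+\frac{1-2k^2}{pn}\Big).$$
Since $2k^2\le pn$, the absolute values of the coefficients sum to at most $1$. As $\mathcal H$ is closed under negation, $g_k\in\operatorname{conv}(\mathcal H)$. On $X_j$, we have $\bar u=2j/n$ and $\bar w=2j^2/(pn)$, so
$$g_k=\frac{1-2(j-k)^2}{4pn}.$$
This gives (1) with $\gamma=1/(4pn)$. ∎

## C Proof of Lemma 1

We start with one block of $n$ bits, $n$ even. For a polynomial $q$, define a univariate polynomial $A[q]$ as follows. Make $q$ multilinear using $x_i^2=x_i$, and then replace each monomial of degree $j$ by $\binom tj/\binom nj$. The map $A$ is linear and $\deg A[q]\le\deg q$. For $t\in\{0,\dots,n\}$, the value $A[q](t)$ is the average of $q$ over the strings of Hamming weight $t$.

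For $0\le\ell\le n/2$, let $V_\ell$ be the space of homogeneous multilinear polynomials $v$ of degree $\ell$ with $\sum_i\partial v/\partial x_i=0$. Counting linear constraints gives
$$\dim V_\ell\ge\binom n\ell-\binom n{\ell-1}.\tag{3}$$
Let $\omega_\ell(t)=\prod_{j=0}^{\ell-1}(t-j)(n-j-t)$, which is positive on $[\ell,n-\ell]$. Below, a polynomial with a negative degree bound is zero.

**Lemma 2.** *Let $v\in V_\ell$ and $v'\in V_{\ell'}$.*

*(a) For every polynomial $q$, we have $A[vq]=\omega_\ell R$ for a polynomial $R$ of degree at most $\deg q-\ell$.*

*(b) If $\ell\ne\ell'$, then $A[vv']=0$. If $\ell=\ell'$, then $A[vv']=\langle v,v'\rangle\,\omega_\ell$, where $\langle\cdot,\cdot\rangle$ is an inner product on $V_\ell$.*

*Proof.* The polynomial $v$ vanishes on strings of weight less than $\ell$. Its derivative in the direction $\mathbf 1=(1,\dots,1)$ is zero, so
$$v(x)=v(x-\mathbf 1)=(-1)^\ell v(\mathbf 1-x).$$
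Hence $v$ also vanishes on strings of weight more than $n-\ell$. Thus $A[vq]$ vanishes at the $2\ell$ distinct roots of $\omega_\ell$. Its degree is at most $\ell+\deg q$, which proves (a).

For $\ell'<\ell$, part (a) with $q=v'$ gives $A[vv']=0$, and the case $\ell'>\ell$ is symmetric. For $\ell'=\ell$, it shows that $A[vv']/\omega_\ell$ is a constant, which is symmetric and bilinear in $(v,v')$. The values of $v$ on the strings of weight $\ell$ are its coefficients, so $A[v^2](\ell)>0$ when $v\ne0$. Since $\omega_\ell(\ell)>0$, the form is positive definite. ∎

*Proof of Lemma 1.*

**Definition of $\pi$.** In block $i$, take an orthonormal basis of $V_\ell$ for every $\ell\le n_i/2-L_i$. Let $v_1,\dots,v_N$ be all products formed by choosing one of these polynomials from each block. Summing (3) over $\ell$ gives
$$N\ge\prod_i\binom{n_i}{n_i/2-L_i}.\tag{4}$$
Let $\ell_{a,i}$ be the degree of the $i$th factor of $v_a$, and put
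$$\ell_a=\sum_i\ell_{a,i},\qquad\mu_a(s)=\prod_i\omega_{\ell_{a,i}}(n_i/2+s_i),$$
where the $i$th factor is defined with $n=n_i$. Each $\mu_a$ is positive on all of $K$.

Let $\mathbf A[q](s)$ be the polynomial obtained by applying $A$ in every block, with argument $n_i/2+s_i$ in block $i$. At an integer point $s\in K$, it is the average of $q$ over $\Omega_s$. Define the symmetric $N\times N$ matrices
$$B(s)_{ab}=\mathbf A[Pv_av_b](s),\qquad G(s)_{ab}=\mathbf A[v_av_b](s).$$
By Lemma 2(b), $G(s)=\operatorname{diag}(\mu_a(s))$, which is positive definite on $K$. Write $n_+$ for the number of positive eigenvalues, counted with multiplicity, and set
$$\pi(s)=n_+(B(s))/N.$$
This function is lower semicontinuous, hence Borel.

**Property (i).** Fix an integer point $s\in K$, and let $\rho$ be the fraction of $\Omega_s$ on which $P>0$. The quadratic form $g\mapsto\mathbb E_{\Omega_s}[Pg^2]$ on $\mathbb R^{\Omega_s}$ is diagonal, with $\rho|\Omega_s|$ positive entries. Since $G(s)$ is positive definite, the $v_a$ are linearly independent on $\Omega_s$. The matrix $B(s)$ represents the restriction of the form to their span.

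Restriction to a subspace cannot increase the number of positive eigenvalues, and decreases it by at most the codimension. With $\theta=N/|\Omega_s|$, this gives
$$\theta\pi(s)\le\rho\le\theta\pi(s)+1-\theta.$$
The number $\pi(s)$ lies in the same interval, so $|\rho-\pi(s)|\le1-\theta$. By (4) and $|\Omega_s|\le\prod_i\binom{n_i}{n_i/2}$,
$$\theta\ge\prod_i\prod_{j=1}^{L_i}\Big(1-\frac{2j-1}{n_i/2+j}\Big)\ge1-\sum_i\frac{2L_i^2}{n_i}.$$

**The determinant.** Fix $\lambda\in\mathbb R$. The entries of $B-\lambda G$ are $\mathbf A[(P-\lambda)v_av_b]$. Each monomial of $P-\lambda$ contributes a product over the blocks. Applying Lemma 2(a) in every block, with $v$ the factor of $v_a$, gives
$$(B-\lambda G)_{ab}=\mu_aR_{ab},\qquad\deg R_{ab}\le d+\ell_b-\ell_a.$$
The differences $\ell_b-\ell_a$ sum to zero along any permutation. Therefore
$$\det(B-\lambda G)=\Big(\prod_a\mu_a\Big)R_\lambda,\qquad\deg R_\lambda\le Nd.\tag{5}$$

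**Property (ii).** Fix $t_0<\dots<t_J$ in the domain of $c$. Choose $\lambda>0$ smaller than every positive eigenvalue of $G^{-1/2}BG^{-1/2}$ at the points $c(t_0),\dots,c(t_J)$, and let $M(t)=(B-\lambda G)(c(t))$. By Sylvester's law of inertia, each $M(t_j)$ is nonsingular and $n_+(M(t_j))=N\pi(c(t_j))$.

In particular, $R_\lambda\circ c$ is a nonzero polynomial. By (5) and the positivity of the $\mu_a$, the polynomial $\det M$ has at most $Nde$ zeros in $[t_0,t_J]$, counted with multiplicity.

The number $n_+(M(t))$ is constant between consecutive zeros. Let $t^*$ be a zero and let $\nu=\dim\ker M(t^*)$. By continuity of eigenvalues, for $t$ near $t^*$ the number $n_+(M(t))$ lies between $n_+(M(t^*))$ and $n_+(M(t^*))+\nu$. Its values on the two sides of $t^*$ thus differ by at most $\nu$.

In a fixed basis that begins with a basis of this kernel, $\nu$ columns of $M(t)$ are divisible by $t-t^*$. Hence $t^*$ is a zero of multiplicity at least $\nu$. Summing over the zeros gives
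$$\sum_j\big|n_+(M(t_j))-n_+(M(t_{j-1}))\big|\le Nde.$$
Dividing by $N$ completes the proof. ∎

## D Proof of Theorem 2

Let
$$C_1=2\sum_{i\ge0}(i+1)^62^{-i},\qquad C_0=64C_1,\qquad m=\Big\lfloor\frac n{C_1p^2}\Big\rfloor.$$
If $m<64$, then $C_0p^2/n>1$ and both statements are trivial. Assume that $m\ge64$. Then $m\ge n/(2C_1p^2)$, so $32/m\le C_0p^2/n$.

*Proof of part 1.* View $f$ as a polynomial of degree at most $d$ in $(u,w)$, and let $\rho_k=\Pr_{\mathcal D_k}[f>0]$.

**Digits.** Choose $r$ with $p\le2^r<2p$. For $i=0,\dots,r$, introduce a block $z_i$ of $n_i$ bits, where
$$n_i=mp^2(i+1)^6,\qquad W_i=p(i+1)^2,\qquad L_i=3W_i.$$
Each $n_i$ is even and $L_i\le n_i/2$.

Form a string by repeating each bit of $z_i$ exactly $2^{r-i}$ times. Its length is even and equals
$$\sum_i2^{r-i}n_i\le C_1mp^3\le pn.$$
Pad it to length $pn$ with equally many zeros and ones, and apply a permutation $\tau$ of the positions. Call the result $w_\tau(z)$. Its excess is $\sum_i2^{r-i}\operatorname{ex}(z_i)$. For fixed $z$ and uniformly random $\tau$, it is uniform among the strings with that excess.

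For each $\tau$, the polynomial $f(u,w_\tau(z))$ has degree at most $d$ in $(u,z_0,\dots,z_r)$. Apply Lemma 1 to it on the box
$$K=[-p,p]\times\prod_{i=0}^r[-L_i,L_i],$$
and let $\pi$ be the average over $\tau$ of the resulting functions. Averaging preserves property (ii). The error in property (i) is at most
$$\frac{2p^2}n+\frac{18}m\sum_{i\ge0}\frac1{(i+1)^2}\le\frac{32}m.$$
Consequently, for $k\in[p]$ and every integer point $(k,a_0,\dots,a_r)\in K$ with $\sum_i2^{r-i}a_i=k^2$,
$$|\pi(k,a_0,\dots,a_r)-\rho_k|\le32/m.\tag{6}$$

**A family of parabolas.** For $t\in[1,p]$ and $\xi\in\prod_{i=0}^{r-1}[-1,W_i]$, put $\xi_r=0$ and define $s(t,\xi)=(t,a_0,\dots,a_r)$ by
$$a_0=2^{-r}t^2+\xi_0,\qquad a_i=\xi_i-2\xi_{i-1}\quad(1\le i\le r).$$
This point lies in $K$, since $|a_0|\le2p$ and $|a_i|\le W_i+2W_{i-1}\le L_i$. Telescoping gives $\sum_i2^{r-i}a_i=t^2$.

Suppose that $t=k$ is an integer and that $b_i=\xi_i+2^{i-r}k^2$ is an integer for every $i<r$. Since $b_r=k^2$, $a_0=b_0$ and $a_i=b_i-2b_{i-1}$, the point $s(k,\xi)$ then has integer coordinates.

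**Rounding.** Draw $\xi_0,\dots,\xi_{r-1}$ independently, with $\xi_i$ uniform on $[0,W_i]$. For $k\in[p]$, let $\xi_i^{(k)}$ be the largest element of the grid $\mathbb Z-2^{i-r}k^2$ that does not exceed $\xi_i$. It lies in $[-1,W_i]$, so (6) applies to $s(k,\xi^{(k)})$.

We pass from $\xi$ to $\xi^{(k)}$ one coordinate at a time. With the other coordinates fixed, $s(k,\xi)$ is affine in $\xi_i$. By (ii), the function $\phi(\xi_i)=\pi(s(k,\xi))$ has variation at most $d$ on $[-1,W_i]$.

The grid cuts this interval into cells, each of probability at most $1/W_i$. For $\xi_i$ in a given cell, $|\phi(\xi_i)-\phi(\xi_i^{(k)})|$ is at most the variation of $\phi$ on that cell. These variations sum to at most $d$. Rounding coordinate $i$ therefore changes the expectation by at most $d/W_i$. Since $\sum_i1/W_i\le2/p$,
$$\big|\rho_k-\mathbb E_\xi\,\pi(s(k,\xi))\big|\le\frac{32}m+\frac{2d}p.\tag{7}$$

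**Alternation.** The loss is $1-\rho_k$ on an even source and at least $\rho_k$ on an odd source. Hence
$$\mathcal L(\mathcal U,f)\ge\frac12-\frac1p\sum_{j=1}^{p/2}(\rho_{2j}-\rho_{2j-1}).\tag{8}$$
For each $\xi$, the curve $t\mapsto s(t,\xi)$ has degree two, so $\pi$ has variation at most $2d$ along it. The distribution of $\xi$ does not depend on $k$. By (7), the sum in (8) is therefore at most $2d+p(32/m+2d/p)$. This gives
$$\mathcal L(\mathcal U,f)\ge\frac12-\frac{4d}p-\frac{32}m\ge\frac12-\frac{4d}p-\frac{C_0p^2}n.\qquad∎$$

*Proof of part 2.* We may assume that $d\le p$. Since $m\ge64$, we also have $n\ge10p$. Under any source, condition on the values of fewer than $p$ bits. Any other bit then takes a prescribed value with probability at most
$$\max\Big\{\frac{n/2+p}{n-p},\ \frac{pn/2+p^2}{pn-p}\Big\}\le\frac23.$$
A conjunction of literals on more than $d$ distinct bits therefore holds with probability at most $(2/3)^d$.

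The forest is a linear combination of at most $S$ conjunctions. Delete those that involve more than $d$ distinct bits. The result is a polynomial of degree at most $d$, and it agrees with $f$ except on a set of probability at most $S(2/3)^d$. Part 1 completes the proof. ∎

## E Proof of Theorem 3

We use the following result.

**Fact** (Alman et al., 2016, Theorem 1.3). *For a number of bits $N$, a threshold $t$, a gap $\delta\in(0,1)$ and $R\ge2$, there is a random real polynomial $T$ on $\{0,1\}^N$ of degree $O(\delta^{-1/3}\log R)$ with the following properties. If $\sum_ix_i\le t$, then $|T(x)|\le1$ with probability at least $1-1/R$. If $\sum_ix_i\ge t+\delta N$, then $T(x)\ge R$ with probability at least $1-1/R$.*

**Sampling.** Let $R=\lceil3p^2/(\gamma\epsilon)\rceil$ and $N=2\lceil4\gamma^{-2}\log(2R)\rceil$. Replace each convex combination $f_k$ and $g_k$ in (1) by the average, $\tilde f_k$ or $\tilde g_k$, of $N$ base classifiers drawn independently according to its weights. Call $x\in X$ *good* if all $2p$ averages are within $\gamma/2$ of their means at $x$. By Hoeffding's inequality, each $x$ is good with probability at least $1-2p/R$.

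We give two random polynomials, each of which classifies any fixed $x\in X$ correctly with probability at least $1-3p/R$. For each, the expected sum of the $p$ source losses is at most $3p^2/R\le\epsilon$. Some outcome therefore has agnostic loss at most $\epsilon$.

**First construction.** Apply the Fact with $t=N/2$ and $\delta=\gamma/4$ to the $N$ bits $(1+h)/2$ that define $\tilde g_k$. Call the result $T_k$, and let $f=\sum_kT_k\tilde f_k$. Its degree is $O(\gamma^{-1/3}\Gamma)$.

Suppose that $x$ is good. With probability at least $1-p/R$, we have $T_k(x)\ge R$ for all $k$ with $x\in X_k$, and $|T_k(x)|\le1$ for all other $k$. In that case,
$$y(x)f(x)\ge R\gamma/2-(p-1)>0.$$

**Second construction.** Let $J=\lceil\log_2(2/\gamma)\rceil$ and $b=\lceil\log_9(4p/\gamma)\rceil$, and define
$$\psi(z)=\prod_{j=0}^J(z+2^{-j})^{2b},\qquad\chi(z)=\frac{\psi(z)}{\psi(z)+\psi(-z)}.$$
For $z\in[\gamma/2,1]$, every ratio $|z-2^{-j}|/(z+2^{-j})$ is at most $1$. Some $j\le J$ satisfies $2^{-j}\le z\le2^{1-j}$, and its ratio is at most $1/3$. Thus $0\le\psi(-z)\le9^{-b}\psi(z)$, with $\psi(z)>0$. It follows that $\chi(z)\ge1/2$ and $0\le\chi(-z)\le\gamma/(4p)$.

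At a good point, we obtain
$$y\sum_k\chi(\tilde g_k)\tilde f_k\ge\frac\gamma4-(p-1)\frac\gamma{4p}>0.$$
The $p$ denominators are positive at good points. Multiplying by their product gives a polynomial of degree at most $2pb(J+1)+1=O(p\Gamma^2)$ that has the correct sign at every good point.

**Size.** Both polynomials involve at most $2pN$ bits. With degree at most $d$, they have at most $(2pN+1)^d$ monomials, each a tree with at most $d+1$ leaves. The size is therefore $\exp(O(d\Gamma))$. ∎

## F Proofs of Theorem 1 and Corollary 1

Let $\eta=(\frac12-\epsilon)/4$ and $C_2=\lceil C_0/\eta\rceil$. For even $q\ge2$, let $\mathcal P_q$ be the construction (2) with $q$ sources and $n=C_2q^2$. By Proposition 2, it has edge $1/(4C_2q^3)$.

Since $C_0q^2/n\le\eta$, Theorem 2 shows that any forest with loss at most $\epsilon$ on its uniform mixture satisfies
$$\text{depth}>\eta q/4,\qquad\text{size}>\eta\,(3/2)^{\lfloor\eta q/4\rfloor}.\tag{9}$$
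Indeed, if either inequality failed, the loss would be at least $\frac12-3\eta>\epsilon$.

*Proof of Theorem 1.* The upper bounds follow from Theorem 3. For the lower bounds, let $q$ be the largest even integer with $q\le p$ and $4C_2q^3\le1/\gamma$. Then $q\ge(4C_2)^{-1/3}\kappa-2$. For $\kappa$ large enough, $q\ge2$, and repeating one source turns $\mathcal P_q$ into a $(p,\gamma)$-problem. The agnostic loss is at least the loss on the uniform mixture of the $q$ original sources. Both lower bounds now follow from (9). ∎

*Proof of Corollary 1.* The degree is at least $1$, since $F_{M,N}$ is not constant and $\epsilon<\frac12$. We may thus assume that $N\ge48C_2$. Let $q$ be the largest even integer with $q\le2M$ and $6C_2q^3\le N$. Then $q=\Omega(\min\{M,N^{1/3}\})$.

On source $j$ of $\mathcal P_q$, for each $k\in[q]$,
$$2k\sum_iu_i+\sum_i(1-w_i)=\theta_k-(j-k)^2,\qquad\text{where }\theta_k=kn+\frac{qn}2+k^2.$$
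The left side counts the true literals in a list of at most $3qn\le N/2$ literals. It reaches $\theta_k$ exactly when $j=k$. Pad the list to length $N$ with $\lfloor N/2\rfloor+1-\theta_k$ ones and then zeros, which is possible because $1\le\theta_k\le N/2$. On the union of the sources, the padded list has more than $N/2$ ones exactly on $X_k$.

Use the lists with even $k$ as $q/2\le M$ blocks of $F_{M,N}$, and set the remaining blocks to zero. The resulting function equals $1$ on the sources with label $+1$ and $0$ on the others. This substitution does not increase degrees.

By averaging, a probabilistic PTF of degree $d$ yields a fixed polynomial $P(u,w)$ of degree at most $d$ such that $\mathbb I(P>0)$ has error at most $\epsilon$ on the uniform mixture. Subtracting a small positive constant removes the zeros of $P$ without changing these predictions. The result is a forest of depth at most $d$ with loss at most $\epsilon$, so (9) gives $d>\eta q/4$. ∎
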